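# Sound and Complete Latent Distances for Entangled Bisimulation with Factorized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bisimulation losses train an encoder so that latent distances reflect behavioural differences between states. Entangled bisimulation (Bertran et al., 2022) estimates the transition term of such a loss with shared noise, and is tight when the latent distance is separable and the latent dynamics are coordinate independent. In practice, independence is imposed on the learned model, and the encoded environment need not satisfy it. We determine what the fixed point equation guarantees in that case. For every finite MDP it has solutions, and they lie below the bisimulation metric. They are guaranteed to preserve values if and only if the coordinate costs are of negative type. For the distance $\|z-z'\|_p^p$, values are always preserved exactly when $p\le2$, and some solution always recovers bisimilarity exactly when $p\ge2$. The squared Euclidean distance is the only power with both properties.

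## 1. Introduction

A representation for control should discard distractions and keep what affects future rewards. Bisimulation metrics (Ferns et al., 2004; Castro, 2020) formalize this goal, but they require an optimal transport computation for each pair of states. Bertran et al. (2022) avoid this computation by driving two samples of a latent transition model with the same noise. Their tightness theorem shows that nothing is lost if the latent coordinates transition independently and the latent distance has the form $\sum_{i}\sum_{j\le p}w_{ij}|z_i-z'_i|^j$.

An architecture can enforce both conditions on the model. It cannot enforce independence on the environment. A factorized model fitted by likelihood sees only the marginal of each coordinate, so the error it makes on the joint law need not decrease with more data. Which marginals it sees depends on the encoder, which is itself trained against the model's predictions. It is therefore unclear whether the resulting equation has a solution, or whether a solution has any behavioural meaning.

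We answer both questions. The degree $p$, which is unrestricted in the tightness theorem, turns out to decide the outcome. Below $p=2$ the equation can force the encoder to merge states that are not bisimilar. Above $p=2$ it can allow the encoder to merge states with different values.

## 2. Related Work

Zhang et al. (2021) learn an $\ell_1$ latent distance together with a Gaussian model (DBC). Kemertas & Aumentado-Armstrong (2021) give the closest analysis of such methods under approximate dynamics. Their value bound contains the Wasserstein error of the model, which need not vanish for the best factorized model. Our bounds have no term for the dependence that the model ignores. Luo et al. (2025) compare design choices empirically, and Roh et al. (2026) propose adaptive latent distances motivated by embeddability. To our knowledge, the solutions of the factorized equation have not been characterized.

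Castro et al. (2021, 2023) study the reduced MICo distance. They identify it with a kernel distance, show that it need not bound value differences, and prove a value bound with an additive term. We show that it lies below every solution of the factorized equation when the costs are of negative type. The argument is related to the fact that features which linearly predict the reward and their own expected successors represent the value function (Parr et al., 2008).

Our geometric tools are classical. They are Schoenberg's (1938) theory of negative type, its link to energy distances (Sejdinovic et al., 2013), and Enflo's (1969) quadrilateral inequality. The equality cases of such inequalities in $L_p$ were studied by Kelleher et al. (2014). Our positive construction borrows two ideas: projections determine a law (Cramér & Wold, 1936), and probability thresholds together with conjunction characterize bisimilarity (Desharnais et al., 2002).

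## 3. Contributions

- We show that the entangled equation with a factorized model has a finite-dimensional solution in every finite MDP, and that all its solutions merge bisimilar states.
- We characterize the convex separable distances for which all solutions preserve values. For these we prove a value bound that tolerates training error and has the optimal exponent.
- We show that bisimilarity can always be recovered for $p\ge2$, and that for $p<2$ a six-state MDP prevents this at every latent width.
- We show that with a diagonal Gaussian model, $p=2$ is the only power that always preserves values.

## 4. Preliminaries

### 4.1 Entangled Bisimulation

Consider an MDP with a finite set $X$ of $n$ states, an arbitrary measurable action space, and rewards in $[0,1]$. Fix a discount $c\in(0,1)$. The policy selects the action $\pi(x,\alpha)$, where the noise $\alpha$ is shared by all states. Let $r^\alpha(x)$ and $P^\alpha_x$ be the resulting reward and next-state law, and let $r$ and $P$ be their averages over $\alpha$. The value function is $V=\sum_{t\ge0}c^tP^tr$.

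Let $G(x,x')=\mathbb E_\alpha|r^\alpha(x)-r^\alpha(x')|$, and let $\mathcal W(\mu,\nu;d)$ be the least expected value of $d$ over couplings of $\mu$ and $\nu$. The reward-based entangled bisimulation metric $d_\epsilon$ is the unique fixed point of the contraction

$$\mathcal F(d)(x,x')=G(x,x')+c\,\mathbb E_\alpha\mathcal W(P^\alpha_x,P^\alpha_{x'};d).$$

We call $x$ and $x'$ **bisimilar** if $d_\epsilon(x,x')=0$.

### 4.2 Factorized Bisimulation

**Definition 4.1.** A **cost** is an even convex function $\phi:\mathbb R\to[0,\infty)$ whose only zero is $0$. Let $\Phi$ be a nonempty set of costs. A **$\Phi$-encoder** $h$ is a finite list of coordinates $h_i:X\to\mathbb R$, each with a weight $w_i>0$ and a cost $\phi_i\in\Phi$. Its latent distance is

$$D_h(x,x')=\sum_iw_i\,\phi_i\big(h_i(x)-h_i(x')\big).$$

Coordinates may repeat, so the degree-$p$ family of Bertran et al. corresponds to $\Phi=\{|t|,\dots,|t|^p\}$.

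The maximum likelihood factorized model of the next latent state is the product of its true marginals. For $f:X\to\mathbb R$ and $u\in(0,1)$, define the quantile

$$f^{\alpha,u}(x)=\min\{s:P^\alpha_x(f\le s)\ge u\}.$$

Entangled sampling from this model uses the same uniform variable $u$ at both states in each coordinate. The expected distance between the two samples is

$$T_h(x,x')=\sum_iw_i\,\mathbb E_{\alpha,u}\,\phi_i\big(h_i^{\alpha,u}(x)-h_i^{\alpha,u}(x')\big).\tag{1}$$

**Definition 4.2.** The **residual** of $h$ is $\|D_h-G-cT_h\|_\infty$. The encoder is **exact** if its residual is zero.

At an exact encoder, the expected stop-gradient update of the entangled loss vanishes. Also, $D_h(x,x')=0$ then implies $T_h(x,x')=0$, so the model can be conditioned on the latent state and $\alpha$ alone.

**Definition 4.3.** The set $\Phi$ is **sound** if, for every MDP and policy, every exact $\Phi$-encoder satisfies
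$$h(x)=h(x')\ \Longrightarrow\ V(x)=V(x').$$
It is **complete** if, for every MDP and policy, some exact $\Phi$-encoder satisfies
$$h(x)=h(x')\iff d_\epsilon(x,x')=0.$$

With the true dynamics, entangled sampling gives an upper bound on $d_\epsilon$ (Bertran et al., 2022). Factorization reverses this inequality.

**Theorem 4.4.** *For every $\Phi$, MDP and policy, there is an exact $\Phi$-encoder with at most $n(n-1)$ coordinates and $|V(x)-V(x')|\le D_h(x,x')$ for all $x,x'$. Every encoder with residual $\eta$ satisfies*

$$D_h\le d_\epsilon+\frac{\eta}{1-c}.$$

Exact encoders are not unique, because two encoders with the same $D_h$ can have different $T_h$. To control all of them, we associate to a symmetric function $K$ with zero diagonal the quadratic form

$$q_K(v)=-\tfrac12\sum_{x,x'}v_xv_{x'}K(x,x'),\qquad \sum_xv_x=0.$$

The function $K$ is of **negative type** if $q_K\ge0$. A cost is of negative type if $\phi(s-t)$ is of negative type on every finite set of reals. With $v_t=P^t(x,\cdot)-P^t(x',\cdot)$, define

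$$d_{\rm ker}(x,x')=\sum_{t\ge0}c^t\,q_G(v_t).$$

When rewards depend only on the state, this is the reduced MICo distance.

**Theorem 4.5.** *The set $\Phi$ is sound if and only if every cost in it is of negative type. In that case, every $\Phi$-encoder with residual $\eta$ satisfies*

$$(1-c)\,|V(x)-V(x')|^2\ \le\ d_{\rm ker}(x,x')\ \le\ D_h(x,x')+\frac{2\eta}{1-c}.\tag{2}$$

*The exponent is optimal. For every $\Phi$ there are MDPs and exact encoders in which $D_h(x,x')>0$ is arbitrarily small and $|V(x)-V(x')|^2\ge\frac{c}{27}D_h(x,x')$.*

For sound costs, every exact encoder therefore satisfies $d_{\rm ker}\le D_h\le d_\epsilon$, however strongly its coordinates depend on each other. Completeness is governed by the four-point expression

$$S_\phi(a,a',b,b')=\phi(a-b)+\phi(a-b')+\phi(a'-b)+\phi(a'-b')-\phi(a-a')-\phi(b-b').$$

**Theorem 4.6.**

1. *If some $\phi\in\Phi$ is a multiple of $t^2$ near $0$, or has $S_\phi<0$ somewhere, then $\Phi$ is complete, and $n(n-1)$ coordinates suffice.*
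2. *If every $\phi\in\Phi$ has $S_\phi>0$ whenever $\{a,a'\}\ne\{b,b'\}$, then $\Phi$ is not complete.*

**Corollary 4.7.** *For real $p\ge1$, the cost $|t|^p$ is sound if and only if $p\le2$, and complete if and only if $p\ge2$. The degree-$p$ family of Bertran et al. is both sound and complete if and only if $p=2$.*

The implementation of Bertran et al. further restricts the marginals to be Gaussian. In the **Gaussian model**, $h_i^{\alpha,u}(x)$ in (1) is replaced by $m+\sigma\xi$. Here $m$ and $\sigma\ge0$ are the mean and standard deviation of $h_i$ under $P^\alpha_x$, and $\xi$ is a shared standard normal variable.

**Theorem 4.8.** *In the Gaussian model, the cost $|t|^p$ with $p\ge1$ is sound if and only if $p=2$. The cost $t^2$ still satisfies (2), but it is not complete.*

## 5. Model description

We now describe the encoder behind Theorem 4.6(1). It is built with four operations.

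**Sums.** The encoder $g\oplus h$ concatenates two lists of coordinates, and $\lambda h$ multiplies all weights by $\lambda$. Both $D$ and $T$ are linear under these operations. Coordinates of weight zero are dropped.

**Cuts.** For $A\subseteq X$, the cut $[A]$ is the coordinate $\mathbf 1_A$ with any cost $\phi$ and weight $1/\phi(1)$. It satisfies

$$D_{[A]}(x,x')=\delta_A(x,x'):=|\mathbf 1_A(x)-\mathbf 1_A(x')|,\qquad T_{[A]}(x,x')=\mathbb E_\alpha|P_x^\alpha(A)-P_{x'}^\alpha(A)|.$$

A **cut metric** is a nonnegative combination of functions $\delta_A$. An example is $G=\mathbb E_\alpha\int_0^1\delta_{\{r^\alpha>s\}}\,ds$.

**Compression.** By Richter's (1957) theorem, the integral of an integrable $\mathbb R^m$-valued function against a positive measure is a nonnegative combination of at most $m$ of its values. Apply this to the pair $(D,T)$. Any mixture or infinite sum of coordinates with finite $D$ and $T$ can then be replaced by at most $n(n-1)$ of those coordinates, reweighted, with the same $D$ and $T$. We treat such mixtures as encoders.

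**Successors.** The encoder $h^+$ replaces each $h_i$ by the mixture of its quantiles $h_i^{\alpha,u}$, compressed separately for each $i$. Thus $D_{h^+}=T_h$. The successor of a cut consists of cuts.

Algorithm 1 alternates successor steps with rewriting steps. A rewriting step keeps all distances fixed and changes which marginals the model sees.

> **Algorithm 1.** Exact encoder by repeated rewriting
>
> 1. Let $g_0$ be a sum of cuts with $D_{g_0}=G$.
> 2. For $k=0,1,2,\dots$, choose an encoder $\tilde g_k$ with $D_{\tilde g_k}=D_{g_k}$, and set $g_{k+1}=\frac12\tilde g_k\oplus\frac c2\tilde g_k^{\,+}$.
> 3. Output the compression of $h=\bigoplus_k\frac12\tilde g_k$.

Appendix A shows that the output is exact for any choice of rewritings. To recover bisimilarity with the quadratic cost, we rewrite by a generic rotation. When $S_\phi<0$ somewhere, we rewrite pairs of cuts so that their intersection becomes a coordinate.

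## 6. Examples and Results

The obstruction to completeness already appears in the following **square MDP**, which has one action and six states. A state $jk\in\{0,1\}^2$ has reward $j$ and moves to $k0$. Two further states $x,x'$ have reward $0$. The state $x$ moves uniformly to $\{00,11\}$, and $x'$ moves uniformly to $\{01,10\}$. These two states have equal values, but their returns have different variances.

**Proposition 6.1.** *In the square MDP, $d_\epsilon(x,x')=c^2$. Let $p<2$. Every encoder with residual $\eta$ whose costs are powers with exponents in $[1,p]$ satisfies*

$$D_h(x,x')\le\frac{14\,\eta}{4-2^p}.$$

Thus driving the residual to zero forces the two states together, regardless of latent width. Table 1 summarizes the results.

*Table 1. Guarantees for common latent costs.*

| Cost | Sound | Complete |
|---|---|---|
| $\lvert t\rvert^p$, $1\le p<2$ | yes | no |
| $t^2$ | **yes** | **yes** |
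| $\lvert t\rvert^p$, $p>2$ | no | yes |
| Huber | no | yes |

We include the Huber cost because it is the latent distance in the released DBC code (Luo et al., 2025), although DBC uses a different transition term.

## 7. Discussion

The coordinate independence assumption of entangled bisimulation can be dropped at a price that depends on the latent distance. With squared Euclidean distance and flexible marginals, every solution preserves values and some solution identifies exactly the bisimilar states. Every other power loses one of these guarantees, and so does the Gaussian model.

These results concern the bisimulation equation for a fixed policy on a finite state set, with the model's marginals fitted exactly. They do not describe gradient dynamics or the effect of other losses. Completeness is an existence statement: the encoder constructed for Theorem 4.4 merges $x$ and $x'$ in the square MDP for every cost. Whether random rotations during training select a solution that recovers bisimilarity is left open. So is completeness for the borderline costs covered by neither part of Theorem 4.6.

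## References

- Bertran, M., Talbott, W., Srivastava, N., Susskind, J. Efficient embedding of semantic similarity in control policies via entangled bisimulation. arXiv:2201.12300, 2022.
- Castro, P. S. Scalable methods for computing state similarity in deterministic Markov decision processes. *AAAI*, 2020.
- Castro, P. S., Kastner, T., Panangaden, P., Rowland, M. MICo: Improved representations via sampling-based state similarity for Markov decision processes. *NeurIPS*, 2021.
- Castro, P. S., Kastner, T., Panangaden, P., Rowland, M. A kernel perspective on behavioural metrics for Markov decision processes. *TMLR*, 2023.
- Cramér, H., Wold, H. Some theorems on distribution functions. *J. London Math. Soc.*, 1936.
- Desharnais, J., Edalat, A., Panangaden, P. Bisimulation for labelled Markov processes. *Information and Computation*, 2002.
- Enflo, P. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Ark. Mat.*, 1969.
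- Ferns, N., Panangaden, P., Precup, D. Metrics for finite Markov decision processes. *UAI*, 2004.
- Kelleher, C., Miller, D., Osborn, T., Weston, A. Polygonal equalities and virtual degeneracy in $L_p$-spaces. *J. Math. Anal. Appl.*, 2014.
- Kemertas, M., Aumentado-Armstrong, T. Towards robust bisimulation metric learning. *NeurIPS*, 2021.
- Luo, Z., Ni, T., Bacon, P.-L., Precup, D., Si, X. Understanding behavioral metric learning: A large-scale study on distracting reinforcement learning environments. arXiv:2506.00563, 2025.
- Parr, R., Li, L., Taylor, G., Painter-Wakefield, C., Littman, M. An analysis of linear models, linear value-function approximation, and feature selection for reinforcement learning. *ICML*, 2008.
- Richter, H. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVM*, 1957.
- Roh, D., Bae, J., Choi, H.-L. PAMD: Structured adaptive distances for bisimulation representations in visual reinforcement learning. arXiv:2607.18004, 2026.
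- Santambrogio, F. *Optimal Transport for Applied Mathematicians*. Birkhäuser, 2015.
- Schoenberg, I. J. Metric spaces and positive definite functions. *Trans. AMS*, 1938.
- Sejdinovic, D., Sriperumbudur, B., Gretton, A., Fukumizu, K. Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Ann. Statist.*, 2013.
- Zhang, A., McAllister, R., Calandra, R., Gal, Y., Levine, S. Learning invariant representations for reinforcement learning without reconstruction. *ICLR*, 2021.

## A. Theorem Proofs

Besides Richter's theorem, we use two standard results.

- The quantile coupling of two laws on $\mathbb R$ minimizes $\mathbb E\,\phi(s-t)$ for convex $\phi$ (Santambrogio, 2015, Section 2.2).
- On a finite set, $K$ is of negative type if and only if $K(x,x')=\|\psi(x)-\psi(x')\|_2^2$ for a map $\psi$ into a Euclidean space. In that case $q_K(v)=\|\sum_xv_x\psi(x)\|_2^2$. The cost $|t|^p$ is of negative type for $1\le p\le2$ (Schoenberg, 1938).

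Write $U_Y(y,y')=\mathbf 1[y\ne y']$, so that $U_Y=\frac12\sum_y\delta_{\{y\}}$. Note that $q_{\delta_A}(v)=v(A)^2$ and $q_{U_Y}(v)=\frac12\|v\|_2^2$.

### A.1 Constructions

**Balanced encoders.** Suppose a set is partitioned into blocks of equal size $k\ge2$. Choose one uniform point from each block, independently, to form a random set $S$. The balanced encoder is the mixture $\frac k2\,\mathbb E[S]$ of the cuts $[S]$. Its distance is $1$ between distinct points of one block and $1-1/k$ between points of different blocks. Each of its coordinates has the same law under the uniform distribution on every block.

**Symmetrization.** Let $Y=A\sqcup B$ with $|A|=|B|=N\ge2$. The balanced encoder of this partition has distance

$$H=U_Y-\delta_A/N.$$

Given a cost $\phi$ and a function $f_0:Y\to\mathbb R$, let $e$ be the uniform mixture of the coordinates $f_0\circ\sigma$ with cost $\phi$, where $\sigma$ ranges over the permutations that preserve or exchange $A$ and $B$. On distinct points, $D_e$ depends only on whether they share a block. Hence

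$$D_e=\rho H+\lambda\delta_A,\qquad\rho\ge0,\qquad\lambda=N^{-2}\,q_{D_{f_0}}(\mathbf 1_A-\mathbf 1_B).\tag{3}$$

The formula for $\lambda$ holds because each $\sigma$ preserves $\mathbf 1_A-\mathbf 1_B$ up to sign, and $q_H$ vanishes on this vector. If $\lambda<0$, then $\rho>0$, since $D_e\ge0$.

**Lemma A.1.** *Let $K$ be of negative type on a finite set $\Theta$. There is $L$ such that, for every $M$, the function $K+L\,U_{\Theta\times[M]}$ is a cut metric on $\Theta\times[M]$. Here $K$ acts on the first component.*

**Proof.** By Schoenberg's theorem and linearity, it suffices to treat $K(z,z')=(m_z-m_{z'})^2$, where $m_z\in[0,1]$ depends only on the first component of $z$. Put each $z$ in a random set $S$ independently with probability $m_z$. For $z\ne z'$,

$$\mathbb E\,\delta_S(z,z')=(m_z-m_{z'})^2+m_z(1-m_z)+m_{z'}(1-m_{z'}).$$

Adding each $\delta_{\{z\}}$ with weight $\frac14-m_z(1-m_z)\ge0$ gives $K+\frac12U_{\Theta\times[M]}$. ∎

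The next lemma turns identities between distances into MDPs.

**Lemma A.2.** *Let $f$ and $g$ be encoders on finite sets $Y$ and $Z$. Let $\mu_0,\mu_1$ be laws on $Y$, and let $(\nu_y)_{y\in Y}$ be laws on $Z$. Let $\tau$ be the quantity (1) for $f$ and the laws $\mu_0,\mu_1$. Let $T_g(y,y')$ be the quantity (1) for $g$ and the laws $\nu_y,\nu_{y'}$. Suppose that*

$$D_g=G_Z,\qquad D_f=G_Y+c\,T_g,$$

*where $G_Y$ and $G_Z$ are written as cut metrics with combined total weight $\Omega$, and $G_Y$ contains the term $\lambda\delta_A$ with $\lambda>0$. Then there are an MDP, a policy, an exact encoder $h$ using the same costs, and states $x,x'$ with*

$$D_h(x,x')=\frac{c\tau}{\Omega},\qquad|V(x)-V(x')|\ge\frac{c\lambda}{\Omega}\,|\mu_0(A)-\mu_1(A)|.$$

*The same holds in the Gaussian model.*

**Proof.** Let $X=\{0,1\}\times Y\times Z$. Under every action, $(j,y,z)$ moves to $(0,y',z')$, with $y'\sim\mu_j$ and $z'\sim\nu_y$ independent. Introduce one action for each term of $G_Y$ and $G_Z$, whose reward is the indicator of the corresponding set. In every state, the policy selects this action with probability equal to the term's weight divided by $\Omega$. Then $G=(G_Y+G_Z)/\Omega$.

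Put $h=\Omega^{-1}\big(c\tau[\{j=0\}]\oplus f\oplus g\big)$. Then $T_h=(\tau\delta_{\{j=0\}}+T_g)/\Omega$, so $h$ is exact.

Take $x=(0,y,z)$ and $x'=(1,y,z)$. The $Y$-components of their trajectories have the same law except at time $1$. The action for $A$ therefore contributes $\frac{c\lambda}\Omega(\mu_0(A)-\mu_1(A))$ to $V(x)-V(x')$. Replacing its reward $\mathbf 1_A$ by $1-\mathbf 1_A$ reverses this contribution and leaves $G$ unchanged. One of the two choices gives the bound. ∎

### A.2 Proof of Theorem 4.4

**Existence.** Let $f_0=\mathbf 1\{r^{\alpha}>s\}$ with $s$ uniform on $[0,1]$. Let $f_{t+1}=f_t^{\alpha,u}$, with fresh $(\alpha,u)$ at each step. Each $f_t$ is the indicator of a random set $S_t$, and $\mathbb Ef_t=P^tr$ by induction. Let $h$ be the compression of the mixture $\bigoplus_tc^t\,\mathbb E[S_t]$. Then

$$D_h=\sum_tc^t\,\mathbb E\delta_{S_t},\qquad T_h=\sum_tc^t\,\mathbb E\delta_{S_{t+1}}.$$

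Since $\mathbb E\delta_{S_0}=G$, the encoder is exact. Since $V=\sum_tc^t\,\mathbb Ef_t$, the triangle inequality gives the value bound.

**Upper bound.** A coupling of $P_x^\alpha$ and $P^\alpha_{x'}$ induces a coupling of the two laws of each $h_i$, which costs at least as much as the quantile coupling. Hence

$$T_h(x,x')\le\mathbb E_\alpha\mathcal W(P_x^\alpha,P_{x'}^\alpha;D_h)\le\|D_h\|_\infty.\tag{4}$$

It follows that $D_h\le\mathcal F(D_h)+\eta$. The operator $\mathcal F$ is monotone, and $\mathcal F(d+s)=\mathcal F(d)+cs$ for constants $s$. Iteration gives $D_h\le\mathcal F^k(D_h)+\eta/(1-c)$, and $\mathcal F^k(D_h)\to d_\epsilon$. ∎

### A.3 Proof of Theorem 4.5

We prove (2), which implies soundness. We then prove the converse and the optimality of the exponent.

**Negative type suffices.** We first show that, for every zero-sum row vector $v$,

$$q_{T_h}(v)\ge q_{D_h}(vP).\tag{5}$$

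By linearity, assume that $h$ is a single coordinate of weight $1$. Write $\phi(s-t)=\|\psi(s)-\psi(t)\|^2$ on the finite set $h(X)$, which contains all the quantiles. Jensen's inequality gives

$$q_{T_h}(v)=\mathbb E_{\alpha,u}\Big\|\sum_xv_x\psi(h^{\alpha,u}(x))\Big\|^2\ge\Big\|\sum_{x,y}v_xP(x,y)\,\psi(h(y))\Big\|^2=q_{D_h}(vP).$$

Since $\|v_t\|_1\le2$, the quadratic form of the residual is at most $2\eta$ in absolute value at $v_t$. Therefore

$$q_{D_h}(v_t)\ge q_G(v_t)+c\,q_{D_h}(v_{t+1})-2\eta.$$

Iterating from $q_{D_h}(v_0)=D_h(x,x')$ proves the second inequality in (2). For the first, note that

$$q_G(v)=\mathbb E_\alpha\int_0^1v(\{r^\alpha>s\})^2\,ds\ge(v\cdot r)^2,$$

and apply Cauchy–Schwarz to $V(x)-V(x')=\sum_tc^t\,v_t\cdot r$.

**Negative type is necessary.** Suppose $\phi\in\Phi$ is not of negative type. We build an encoder whose transition term cancels a reward difference.

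*Step 1: a symmetric witness.* Some zero-sum vector on a finite set of reals makes the quadratic form of $\phi$ negative. By approximation and scaling, we may take its entries to be integers. List the points with positive and negative entries, with multiplicity, as sets $A$ and $B$. They have equal size $N$, and $N\ge2$ because $\phi\ge0$. After rescaling weights, (3) gives an encoder $e$ on $Y=A\sqcup B$ with

$$D_e=H-\beta\delta_A,\qquad\beta>0.$$

*Step 2: restoring negative type of the distance.* Let $\Theta=Y\times\{0,1\}$. Let $g'$ be the sum of three encoders on $\Theta$:

- (a) each coordinate $e_i$, with its weight, extended to equal $e_i(y)$ at $(y,1)$ and $\min e_i$ at every $(y,0)$;
- (b) the cut $\frac\beta3[A\times\{0,1\}]$;
- (c) $L_1$ times the balanced encoder for the blocks $\{y\}\times\{0,1\}$.

The quadratic form of (c) is $\frac{L_1}4\sum_y(v_{y,0}-v_{y,1})^2$. It vanishes only when $v_{y,0}=v_{y,1}=\bar v_y/2$ for a zero-sum vector $\bar v$ on $Y$. For such $v$, the part on $Y\times\{0\}$ has total mass zero, and the coordinates in (a) are constant there. The form of (a) and (b) together is thus

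$$\tfrac14q_{D_e}(\bar v)+\tfrac\beta3\bar v(A)^2=\tfrac14q_H(\bar v)+\tfrac\beta{12}\bar v(A)^2.$$

This is positive for $\bar v\neq0$. Indeed, $q_H\ge0$ because $H$ is a cut metric, and $q_H(\bar v)=\frac12\|\bar v\|_2^2$ when $\bar v(A)=0$.

Consequently, $\sum_y(v_{y,0}-v_{y,1})^2$ is bounded away from zero on the compact set of unit zero-sum vectors where the form of (a) and (b) is nonpositive. For large $L_1$, the distance $D_{g'}$ is therefore of negative type.

*Step 3: making the distance a cut metric.* Take $L$ from Lemma A.1 for $D_{g'}$. Let $Z=\Theta\times[M]$, with blocks $Z_y=\{y\}\times\{0,1\}\times[M]$ of size $k=2M$. Let $g$ be the sum of $g'$, of $L$ times the balanced encoder for these blocks, and of the cuts $\frac L{2k}[Z_y]$ for $y\in Y$. Then $D_g=D_{g'}+LU_Z$, which is a cut metric.

*Step 4: hiding a reward.* Let $\nu_y$ be uniform on $Z_y$. The balanced coordinates contribute nothing to $T_g$. Cuts that are constant on each block contribute their own distance. A coordinate from (a) has quantile $\min e_i$ for $u\le\frac12$ and $e_i(y)$ for $u>\frac12$. With $\kappa=\frac12$, we obtain

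$$T_g=\kappa D_e+\tfrac\beta3\delta_A+\tfrac LkU_Y=\Big(\kappa+\frac Lk\Big)H-\Big(\big(\kappa-\tfrac13\big)\beta-\frac L{kN}\Big)\delta_A.\tag{6}$$

Since $L$ does not depend on $M$, for large $M$ this has the form $sH-\lambda'\delta_A$ with $s,\lambda'>0$. Let $f$ be $cs$ times the balanced encoder for $\{A,B\}$. Then $D_f=c\lambda'\delta_A+cT_g$.

Take $\mu_0$ and $\mu_1$ uniform on $A$ and $B$, so that $\tau=0$. Lemma A.2 gives an exact encoder that merges two states with different values.

**The exponent is optimal.** Fix $0<\theta\le\frac12$. Let $Y=\{\pm1\}^2\times[M]$, with components $y_1,y_2,y_3$. Under $\mu_0$, let $y_2=1$ and $\mathbb Ey_1=\theta$. Under $\mu_1$, let $y_2=-1$ and $\mathbb Ey_1=-\theta$. In both cases, let $y_3$ be uniform and independent.

For $m:Y\to[-1,1]$, let $S_m$ contain each $y$ independently with probability $(1+m(y))/2$. Put $K_m=\mathbb E\delta_{S_m}$, so that $K_m(y,y')=\frac12(1-m(y)m(y'))$ for $y\ne y'$. With $m=(y_1-\theta y_2)/2$ and $m'=(y_1-2\theta y_2)/2$, expanding the products gives

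$$8K_m+2\theta^2K_{y_2}=K_{y_1}+4K_{m'}+(3+2\theta^2)K_0.$$

Let $f$ be the mixture of cuts on the left, and let $G_Y$ be the cut metric on the right. The latter has total weight $\Omega\le9$. It contains $K_{y_1}=\delta_A$, where $A=\{y_1=1\}$ and $\mu_0(A)-\mu_1(A)=\theta$.

The random variable $\mu_0(S_m)-\mu_1(S_m)$ has mean zero and variance at most $1/(2M)$. Hence, for large $M$,

$$2\theta^2\le\tau\le2\theta^2+8/\sqrt{2M}\le3\theta^2.$$

Lemma A.2, with $Z$ a single point, gives $0<D_h(x,x')\le3c\theta^2/\Omega$ and $|V(x)-V(x')|\ge c\theta/\Omega$. These imply the claimed inequality, and $\theta$ is arbitrarily small. ∎

### A.4 Proof of Theorem 4.6

**Algorithm 1 is exact.** We have $D_{g_{k+1}}=\frac12D_{g_k}+\frac c2T_{\tilde g_k}$. By (4), both $\|D_{g_k}\|_\infty$ and $\|T_{\tilde g_k}\|_\infty$ are at most $(\frac{1+c}2)^k$. The sum defining $h$ can therefore be compressed. Summing the recursion over $k$ gives

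$$2D_h-G=D_h+cT_h,$$

so $h$ is exact.

**What must be separated.** Let $\sim_k$ be the zero set of the pseudometric $\mathcal F^k(G)$. Then $x\sim_{k+1}x'$ if and only if $G(x,x')=0$ and, for almost every $\alpha$, the laws $P^\alpha_x$ and $P^\alpha_{x'}$ agree on all classes of $\sim_k$.

Since $\mathcal F^k(G)\to d_\epsilon$, states that are not bisimilar satisfy $x\not\sim_kx'$ for some $k$. Moreover, $\frac12D_{g_k}\le D_h\le d_\epsilon$. It therefore suffices to choose the rewritings so that each $g_k$ separates all pairs with $x\not\sim_kx'$. The cuts of $g_0$ do this for $k=0$.

**Quadratic costs.** First let $\phi(t)=t^2$, and suppose $g_k$ has the required property. Absorb the weights into the coordinates, so that $g_k$ is a map into a Euclidean space. Choose a direction that is orthogonal to no nonzero vector $g_k(x)-g_k(x')$. Rotate it onto the first axis to obtain $\tilde g_k$. The level sets of the first coordinate then refine $\sim_k$.

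Suppose $D_{g_{k+1}}(x,x')=0$. Then $D_{g_k}(x,x')=0$, so $G(x,x')=0$. Also $T_{\tilde g_k}(x,x')=0$, so the first coordinate has the same law under $P_x^\alpha$ and $P_{x'}^\alpha$ for almost every $\alpha$. Thus $x\sim_{k+1}x'$, which completes the induction.

If $\phi$ is quadratic only near $0$, take the final encoder for $t^2$. Shrink its finitely many coordinates until all their differences lie in the quadratic region, and compensate in the weights. This preserves $D_h$ and $T_h$.

**Costs with $S_\phi<0$.** Apply (3) to $Y=\{0,1\}^2$, with the values $a,a'$ on $A=\{00,11\}$ and $b,b'$ on $B=\{01,10\}$. Here $\lambda=S_\phi/4<0$, the distance $H$ is half the Hamming distance, and $\delta_A=2(U_Y-H)$. Therefore

$$D_e+2|\lambda|U_Y=(\rho+2|\lambda|)H.$$

So the Hamming distance on $\{0,1\}^2$ is the distance of an encoder that contains all four singleton cuts.

Pull this encoder back along $x\mapsto(\mathbf 1_C(x),\mathbf 1_{C'}(x))$. It follows that we can replace a small multiple of $[C]\oplus[C']$ by an encoder containing $[C\cap C']$, without changing distances. We can also replace part of $[C]$ by $[X\setminus C]$. Finitely many such replacements turn $g_k$ into an encoder $\tilde g_k$ that contains $[C]$ for every cell $C$ of the partition generated by the cuts of $g_k$.

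We show by induction that the cuts of $g_k$ separate all pairs with $x\not\sim_kx'$. If this holds for $k$, the cells refine $\sim_k$. Let $x\not\sim_{k+1}x'$. If $G(x,x')>0$, the cut of a cell separates them. Otherwise, some cell $C$ has $P^\alpha_x(C)\ne P^\alpha_{x'}(C)$ with positive probability, and a cut in $[C]^+$ separates them. In both cases the separating cut belongs to $g_{k+1}$. This proves part 1.

**Incompleteness.** Let $h$ have residual $\eta$ in the square MDP. Transitions on $\{0,1\}^2$ are deterministic. Applying the residual bound twice shows that $D_h(jk,j'k')$ is within $2\eta$ of $|j-j'|+c|k-k'|$. For the latter distance, the four sides of the square have the same sum as the two diagonals. Hence

$$\sum_iw_i\,S_{\phi_i}\big(h_i(00),h_i(11),h_i(01),h_i(10)\big)\le12\eta.\tag{7}$$

Under the hypothesis of part 2, $\eta=0$ forces $\{h_i(00),h_i(11)\}=\{h_i(01),h_i(10)\}$ for every $i$. Thus $T_h(x,x')=0$, and so $D_h(x,x')=0$. On the other hand, the optimal coupling for $d_\epsilon$ matches $00$ with $01$ and $11$ with $10$, which gives $d_\epsilon(x,x')=c^2$. ∎

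### A.5 Proofs of Proposition 6.1, Corollary 4.7 and Table 1

**A four-point inequality.** Let $\phi(t)=|t|^p$ with $1\le p<2$. We claim that, for $a\le a'$ and $b\le b'$,

$$S_\phi\ge(2-2^{p-1})\big(|a-b|^p+|a'-b'|^p\big).\tag{8}$$

By symmetry, assume $a\le b$.

If $a'\le b'$, the numbers $a'-a$ and $b'-b$ lie in $[a'-b,\,b'-a]$ and have the same sum as its endpoints. Convexity gives $S_\phi\ge|a-b|^p+|a'-b'|^p$, which implies (8).

Otherwise, put $s=b-a$, $m=b'-b$ and $t=a'-b'$, all nonnegative. Then $S_\phi=s^p+t^p-\Delta(m)$, where

$$\Delta(m)=(s+m+t)^p-(s+m)^p-(m+t)^p+m^p.$$

Concavity of $u\mapsto u^{p-1}$ on $(0,\infty)$ shows that $\Delta$ is nonincreasing. Also $\Delta(0)\le(2^{p-1}-1)(s^p+t^p)$. This proves (8).

**Proposition 6.1.** The sum of the two powers in (8) is twice the quantile transport cost between the uniform laws on $\{a,a'\}$ and $\{b,b'\}$. The constant in (8) decreases with $p$. So (7) gives $(4-2^p)T_h(x,x')\le12\eta$. The claim follows from $D_h(x,x')\le\eta+T_h(x,x')$ and $4-2^p\le2$.

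**Corollary 4.7.** Powers with $p\le2$ are of negative type. For $p>2$ we have $S_\phi(-1,1,0,0)=4-2^p<0$, which also violates negative type. For $p<2$, inequality (8) gives the hypothesis of Theorem 4.6(2). Now apply Theorems 4.5 and 4.6.

**The Huber cost.** Normalize it to equal $t^2$ on $[-1,1]$. It is complete by Theorem 4.6. If it were of negative type, consider its Euclidean embedding of $\{0,\frac12,1,\frac32\}$. Each inner point would be the midpoint of its two neighbours, which forces $\phi(\frac32)=\frac94$. In fact $\phi(\frac32)=2$, so the cost is not sound. ∎

### A.6 Proof of Theorem 4.8

**The case $p=2$.** For fixed $\alpha$, each coordinate contributes to $T_h$ the squared difference of means plus the squared difference of standard deviations. The second term is of negative type. Jensen's inequality in $\alpha$, applied to the first term, gives (5). Then (2) follows as in A.3.

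For incompleteness, enlarge the square MDP to three bits. The state $jkl$ has reward $j$ and moves to $kl0$. Let $x$ and $x'$ move uniformly to the words of even and odd parity. They are not bisimilar, because distinct words are not.

On words, an exact encoder has distance $|j-j'|+c|k-k'|+c^2|l-l'|$. This is the squared Euclidean distance between the vertices of a box. Euclidean configurations with equal distances are congruent, so every $h_i$ is affine in the bits. Under both laws the bits are uniform and pairwise independent. All means and variances therefore agree, and $D_h(x,x')=0$.

**The case $p<2$.** Apply (3) with $N=3$, the values $(2,-1,-1)$ on $A$, and the values $(-2,1,1)$ on $B$. Then

$$9\lambda=(2^p+2)^2-4\cdot3^p.$$

This is positive exactly when $\frac12(2/\sqrt3)^p+3^{-p/2}>1$. The left side is strictly convex in $p$ and equals $1$ at $p=2$ and $p=4$, so $\lambda>0$ for $p<2$.

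Thus $D_e=\rho H+\lambda\delta_A$ is a cut metric. Every coordinate of $e$ has mean $0$ and variance $2$ on both $A$ and $B$. Apply Lemma A.2 with $f=e$, with $Z$ a single point, and with $\mu_0,\mu_1$ uniform on $A,B$. In the Gaussian model $\tau=0$, so the cost is not sound.

**The case $p>2$.** Use Steps 1–4 of A.3. Only the contribution of the coordinates in (a) to $T_g$ changes. Their Gaussian samples under $\nu_y$ and $\nu_{y'}$ differ by $(e_i(y)-e_i(y'))\,\zeta$, where $\zeta=(1+\xi)/2$. So (6) holds with $\kappa=\mathbb E|\zeta|^p$, and it suffices to show that $\kappa>\frac13$.

We have $\mathbb E\zeta^2=\frac12$ and $\mathbb E|\zeta|^3\ge\mathbb E\zeta^3=\frac12$. For $2<p\le3$, Jensen's inequality gives $\kappa\ge2^{-p/2}>\frac13$. For $p\ge3$, convexity of $p\mapsto\mathbb E|\zeta|^p$ gives $\kappa\ge\frac12$. ∎
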